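\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ccl}{C_\text{classical}}
\newcommand{\Cq}{C_\text{quantum}}
\newcommand{\Csq}{C_\text{super-quantum}}
\newcommand{\Ps}{P_\text{succ}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Tsirelson's bound as a capacity threshold for two-sender, two-receiver channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quek and Shor introduced two interference channels on which non-local correlations between the senders aid communication. We prove converse bounds for both that hold for every block length and any amount of entanglement between the senders. For their erasure channel with transmission parameter $\epsilon\le 1/2$, the entanglement-assisted sum-capacity lies between $(1+1/\sqrt2)\epsilon$ and $(1+1/\sqrt2)\epsilon+\epsilon^2/5$, which determines it to first order in $\epsilon$. Hence, for small $\epsilon$, noisy PR-boxes outperform unlimited entanglement on this channel exactly when they violate Tsirelson's bound. We also show that its classical, quantum and super-quantum sum-capacities are distinct for all $0<\epsilon\le1/5$. For their deterministic channel, we place the classical and quantum sum-capacities between $3/2$ and $\log_2(2+\sqrt2)$; the lower bound corrects the reported classical value of $1$. Finally, every bipartite non-signaling box with finite alphabets that lies outside the closure of the quantum set outperforms unlimited entanglement on some interference channel.
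\end{abstract}

\maketitle

\section{Introduction}

Since the work of Bell \cite{Bell}, the non-locality of a theory has been measured by how well it lets separated players coordinate. In the game of Clauser, Horne, Shimony and Holt (CHSH) \cite{CHSH}, two players receive uniformly random bits $x,y$ and must answer with bits $a,b$ such that $a\oplus b=xy$. Classical players win with probability at most $3/4$. Tsirelson \cite{Tsirelson} showed that the optimum for entangled players is
\[
\omega:=\cos^2(\pi/8)\approx0.854 .
\]
The non-signaling box of Popescu and Rohrlich \cite{PR}, or PR-box, always wins. For $1/2\le w\le1$, the \emph{noisy PR-box} $\mathrm{PR}_w$ has uniform marginals and wins with probability $w$ on each pair of questions. It can be built from entanglement exactly when $w\le\omega$.

Quek and Shor \cite{QS} turned this hierarchy into a question about channel capacity. They defined two channels, each with two senders and two receivers, whose inputs are question--answer pairs of the CHSH game. On the deterministic Channel I, PR-boxes give the maximal sum rate $2$, and they showed that no single-use strategy is perfect if one sender's share of the entanglement is a qubit. On the erasure Channel II, which has a parameter $\epsilon$, they achieved $2\epsilon$ with PR-boxes and $\gamma\epsilon$ with entanglement, where
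\[
\gamma:=2\omega=1+1/\sqrt2\approx1.707 .
\]
They concluded that the classical, quantum and super-quantum capacities of Channel II are distinct for small $\epsilon$, and asked whether their separations survive when the PR-boxes are noisy.

Later work carried the construction to other games and to multiple access channels \cite{LALS,SLSS}, and to wider families of interference channels \cite{YRB,Nam}. Yao and Jafar \cite{YJ} showed that non-signaling assistance can multiply the sum-capacity of a $K$-sender multiple access channel by nearly $K$. General inner and outer bounds for entangled senders appear in \cite{PDB,HMAD}. In these game-based examples, as far as we know, a converse matches an entangled strategy only when that strategy always wins the game. Moreover, the sum-rate converses for interference channels in \cite{HMAD,Nam} merge the two receivers into one. We will see that this step cannot give less than $2$ on Channel I, or less than $1.75\epsilon$ on Channel II.

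How much, then, can entanglement achieve when it cannot always win? Tsirelson's bound does not answer this directly. The senders choose their own questions, so they can win more often than $\omega$, and they can also signal through the pattern of wins and losses. Our main result is that, on Channel II, neither freedom helps to first order:
\begin{equation}\label{main}
\gamma\epsilon\ \le\ \Cq\ \le\ \gamma\epsilon+\epsilon^2/5\qquad(0<\epsilon\le1/2).
\end{equation}
The idea is to run a code backwards. Each player treats a question as a channel output, decodes it to a message, and then encodes that message. Because the receivers decode separately, this is a legal strategy for the repeated CHSH game, in which the players sometimes abort. Winning more often than $\omega$ forces many aborts, and many aborts force a low rate.

Section \ref{sec:not} fixes the coding model. Section \ref{sec:I} bounds the capacities of Channel I and introduces the method. Section \ref{sec:II} proves \eqref{main} and shows that $w=\omega$ is the exact threshold for noisy PR-boxes. Along the way we correct the classical capacity claims of \cite{QS} for both channels; all references to that paper are to its arXiv version. Section \ref{sec:III} extends the separations to every bipartite Bell functional, and Section \ref{sec:end} lists what remains open.

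\section{Notation}\label{sec:not}

We use the memoryless interference channel model of \cite{EGK}. Logarithms are to base $2$ unless written $\ln$, and $h$ is the binary entropy. Sender 1 inputs $X_1=(x,a)$, Sender 2 inputs $X_2=(y,b)$, and Receiver $j$ obtains $Y_j$. An erasure is written $\bot$. When $x,a,y,b$ are bits we put
\[
z=a\oplus b\oplus xy,
\]
and say that the channel use \emph{wins} if $z=0$. The same letters denote strings, with operations taken coordinatewise, and $x_S$ is the restriction of $x$ to a set $S$ of positions.

A code of length $n$ has independent uniform messages $M_1,M_2$ taking $N_1,N_2$ values, an encoder $P(X_1^n,X_2^n|m_1,m_2)$, and decoding functions $D_1(Y_1^n)$ and $D_2(Y_2^n)$. We write $N=N_1N_2$, and $\Ps$ for the probability that both messages are decoded correctly. Only the senders are assisted. There are three classes of encoder:
\begin{itemize}
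\item \emph{Classical:} the senders share randomness. Fixing its best value, we may assume that each sender encodes deterministically.
\item \emph{Quantum:} the senders share a state $\psi$ of any finite dimension, which may depend on $n$, and measure POVMs $\{E^{m_1}_{x,a}\}$ and $\{G^{m_2}_{y,b}\}$ whose outcomes are their whole input strings. We may take $\psi$ pure, and we write $\av{\cdot}$ for expectation in $\psi$.
\item \emph{Super-quantum:} the encoder is any non-signaling box.
\end{itemize}
The sum-capacity of a class is the supremum of all $R$ for which there are codes with $N\ge2^{nR}$ and $\Ps\to1$. We denote the three sum-capacities by $\Ccl\le\Cq\le\Csq$. Senders \emph{assisted by a box} $P$ may use shared randomness and any finite number of copies of $P$, with arbitrary local adaptive processing. This includes non-locality distillation.

We use two standard facts \cite{EGK}. First, by Fano's inequality, codes achieving $R$ satisfy
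\begin{equation}\label{fano}
nR\le I(M_1;Y_1^n)+I(M_2;Y_2^n)+o(n).
\end{equation}
Second, suppose that in each use the senders obtain $a,b$ by feeding $x,y$ into a fresh copy of a box. Treating interference as noise then achieves $I(x;Y_1)+I(y;Y_2)$, where $x,y$ are independent and uniform on their alphabets $\cX,\cY$. If the channel always outputs $(x,y)$ or $(\bot,\bot)$, then $H(x|Y_1)\le\Pr[\text{erasure}]\log|\cX|$, and likewise for $y$. The achieved sum rate is therefore at least
\begin{equation}\label{tin}
\Pr[\text{no erasure}]\cdot\log(|\cX||\cY|).
\end{equation}

\section{Channel I}\label{sec:I}

In our notation, Channel I of \cite{QS} is
\[
Y_1=x\oplus z,\qquad Y_2=y\oplus z .
\]
A PR-box forces $z=0$, so $\Csq=2$ \cite{QS}. In this section we show that
\[
3/2\le\Ccl\le\Cq\le\log(2+\sqrt2)\approx1.772 .
\]

\subsection{Channel I with a classical strategy}

The value $\Ccl=1$ in \cite{QS} was obtained by numerically maximizing $I(X_1;Y_1)+I(X_2;Y_2)$ over one channel use. That quantity is only a lower bound on the sum-capacity, and two uses already do better.

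\begin{lemma}[A classical code for Channel I]\label{lem:code}
There is a zero-error classical code with $n=2$, $N_1=4$ and $N_2=2$. Hence $\Ccl\ge3/2$.
\end{lemma}

\begin{proof}
Sender 1 holds bits $u,s$ and Sender 2 holds a bit $v$. They transmit as follows.
\begin{center}
\begin{tabular}{|c||c|c||c||c|c|}\hline
Use & $(x,a)$ & $(y,b)$ & $z$ & $Y_1$ & $Y_2$\\ \hline\hline
1 & $(u,s)$ & $(0,0)$ & $s$ & $u\oplus s$ & $s$\\ \hline
2 & $(0,s)$ & $(v,0)$ & $s$ & $s$ & $v\oplus s$\\ \hline
\end{tabular}
\end{center}
Receiver 1 recovers $(u,s)$ from its two outputs, and Receiver 2 recovers $v$.
\end{proof}

The bit $s$ is a common message in the sense of Han and Kobayashi \cite{HK}. A similar gain from coding across parallel interference channels appears in \cite{CJ}.

\subsection{Channel I with quantum assistance}

Our upper bounds on the classical and quantum capacities of Channels I and II rest on one inequality. Its proof combines the Fourier expansion that Cleve, Slofstra, Unger and Upadhyay used for parallel repetition of XOR games \cite{CSUU} with the operator-norm bound for such games \cite{LPSW}. We additionally keep track of the probability that a player answers at all. Sub-normalized strategies of this kind also occur in \cite{BVY}.

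\begin{lemma}[Repeated CHSH with aborts]\label{lem:abort}
For $x,a,y,b\in\{0,1\}^k$, let $A^x_a$ and $B^y_b$ be positive semidefinite operators on the two halves of a pure state $\psi$, with $A^x:=\sum_aA^x_a\le I$ and $B^y:=\sum_bB^y_b\le I$. For all nonnegative functions $f,g$,
\[
\sum_{\substack{x,y,a,b\\ a\oplus b=xy}}f(x)g(y)\av{A^x_a\otimes B^y_b}\le\gamma^k\sqrt{\alpha\beta},
\qquad
\alpha:=\sum_xf(x)^2\av{A^x},\quad\beta:=\sum_yg(y)^2\av{B^y}.
\]
\end{lemma}

\begin{proof}
For $s\in\{0,1\}^k$ define the vectors
\[
u^s_x=\sum_a(-1)^{s\cdot a}(A^x_a\otimes I)\psi,\qquad
v^s_y=\sum_b(-1)^{s\cdot b}(I\otimes B^y_b)\psi .
\]
For any unit vector $\phi$, two applications of Cauchy--Schwarz give
\[
|\av{\phi|u^s_x}|\le\sum_a\sqrt{\av{\phi|A^x_a\otimes I|\phi}\av{A^x_a}}\le\sqrt{\av{A^x}} .
\]
Thus $\|u^s_x\|^2\le\av{A^x}$, and similarly $\|v^s_y\|^2\le\av{B^y}$.

The indicator of $a\oplus b=xy$ equals $2^{-k}\sum_s(-1)^{s\cdot(a\oplus b\oplus xy)}$. The sum to be bounded is therefore
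\[
2^{-k}\sum_s\sum_{x,y}H_s(x,y)\,f(x)g(y)\av{u^s_x|v^s_y},\qquad H_s(x,y):=(-1)^{\sum_is_ix_iy_i}.
\]
The matrix $H_s$ is a tensor product of $2\times2$ matrices. Of these, $|s|$ are Hadamard matrices of norm $\sqrt2$, and the rest are all-ones matrices of norm $2$. So the sum over $x,y$ is at most $2^{k-|s|/2}\sqrt{\alpha\beta}$. Finally, $\sum_s2^{-|s|/2}=\gamma^k$.
\end{proof}

We apply this by summing the success probability over channel outputs, as in Arimoto's strong converse \cite{Arimoto}, and reading the result as the value of a strategy.

\begin{lemma}[Strong converse for Channel I with entanglement]\label{lem:I}
Every quantum code for Channel I satisfies
\[
\Ps\le\frac{(2+\sqrt2)^n}{N_1N_2}.
\]
Hence $\Cq\le\log(2+\sqrt2)$. For $N_1=N_2=2^n$, the optimal success probability is exactly $\cos^{2n}(\pi/8)$.
\end{lemma}

\begin{proof}
Decoding succeeds when $m_1=D_1(x\oplus z)$ and $m_2=D_2(y\oplus z)$, so
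\[
N\Ps=\sum_{z\in\{0,1\}^n}\ \sum_{\substack{x,y,a,b\\ a\oplus b\oplus xy=z}}\av{E^{D_1(x\oplus z)}_{x,a}\otimes G^{D_2(y\oplus z)}_{y,b}} .
\]
For fixed $z$, use Lemma \ref{lem:abort} with $f=g=1$, $A^x_a=E^{D_1(x\oplus z)}_{x,a\oplus z}$ and $B^y_b=G^{D_2(y\oplus z)}_{y,b}$. It bounds the inner sum by $\gamma^n\sqrt{\alpha_z\beta_z}$. Substituting $r=x\oplus z$ gives
\[
\sum_z\alpha_z=\sum_r\sum_{x,a}\av{E^{D_1(r)}_{x,a}}=2^n,
\]
and likewise $\sum_z\beta_z=2^n$. By Cauchy--Schwarz, $N\Ps\le(2\gamma)^n=(2+\sqrt2)^n$.

For $N_1=N_2=2^n$ the bound equals $\omega^n$. To attain it, take $x=m_1$ and $y=m_2$, play the optimal CHSH strategy in each position, and let each receiver output what it receives.
\end{proof}

Separate decoding is essential here. For fixed $X_2$, the map $X_1\mapsto(Y_1,Y_2)$ is a bijection, so a merged receiver gets $2$ bits per use with no assistance.

\section{Channel II}\label{sec:II}

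Channel II of \cite{QS} outputs $(x,y)$ with probability $\epsilon$ when the use wins. In every other case it outputs $(\bot,\bot)$. Throughout this section $0<\epsilon\le1/2$. We will show that
\[
1.5\epsilon\le\Ccl\le1.641\epsilon+0.29\epsilon^2,\qquad
\gamma\epsilon\le\Cq\le\gamma\epsilon+\epsilon^2/5,\qquad
\Csq=2\epsilon .
\]

If a use wins with probability $t$, the mutual information between its inputs and its erasure indicator is the concave function
\[
J(t):=h(\epsilon t)-t\,h(\epsilon).
\]
The expansion
\begin{equation}\label{series}
-(1-u)\ln(1-u)=u-\sum_{j\ge2}\frac{u^j}{j(j-1)}
\end{equation}
gives
\[
J(t)\ln2=\epsilon t\ln\frac1t+\sum_{j\ge2}\frac{\epsilon^j(t-t^j)}{j(j-1)} .
\]
We have $0\le t-t^j\le(j-1)t(1-t)$ and $\sum_{j\ge2}\epsilon^j/j\le(4\ln2-2)\epsilon^2\le\frac45\epsilon^2$. Hence
\begin{equation}\label{Jbound}
0\le J(t)-\epsilon t\log\frac1t\le\frac{4\,t(1-t)}{5\ln2}\,\epsilon^2 .
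\end{equation}
We also use $-\log(1-\epsilon)\le2\epsilon$, which holds on $[0,1/2]$ by convexity.

\subsection{Achievable rates and the super-quantum capacity of Channel II}

\begin{lemma}[Channel II with boxes]\label{lem:ach}
Senders assisted by $\mathrm{PR}_w$ can achieve the sum rate $2w\epsilon$. Moreover $\Ccl\ge1.5\epsilon$, $\Cq\ge\gamma\epsilon$ and $\Csq=2\epsilon$.
\end{lemma}

\begin{proof}
The strategy is that of \cite{QS}. By \eqref{tin}, a box that wins with probability $w$ on uniform questions achieves $2w\epsilon$. Taking $w=3/4$, $\omega$ and $1$ gives the three lower bounds.

For any encoder, Fano's inequality and memorylessness bound the sum rate by the maximum of $I(X_1X_2;Y_1Y_2)$ over joint input distributions. This is at most $\max_t[J(t)+2\epsilon t]$. Since $J$ is concave, $J(1)=0$ and $J'(1)=\log(1-\epsilon)\ge-2\epsilon$, we have $J(t)\le2\epsilon(1-t)$. So the maximum is at most $2\epsilon$.
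\end{proof}

\subsection{Entanglement-assisted capacity of Channel II}

The quantum upper bound in \cite{QS} assumes that the inputs win with probability at most $\omega$, and evaluates to about $1.902\epsilon$. A general code need not satisfy that assumption, since sending only zeros always wins. The following theorem makes no assumption on the code.

\begin{theorem}[Capacity of Channel II with entanglement]\label{thm:II}
For $0<\epsilon\le1/2$,
\[
\gamma\epsilon\le\Cq\le\gamma\epsilon+\epsilon^2/5 .
\]
Moreover, for each $R>\gamma\epsilon+\epsilon^2/5$ there is $c>0$ such that, for all large $n$, every quantum code with $N\ge2^{nR}$ has $\Ps\le2^{-cn}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ach}, it suffices to prove the last sentence. Let $S$ be the set of unerased positions, and let $L$ be the number of winning positions. The decoders are functions $D_1(S,x_S)$ and $D_2(S,y_S)$. Let $P(k,l)$ be the probability that decoding succeeds, $|S|=k$ and $L=l$.

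\emph{Step 1: turning the code into a strategy.} Fix a set $S$ of size $k$. For $x',a',y',b'\in\{0,1\}^S$ put
\[
A^{x'}_{a'}=\sum_{\substack{x,a\\ x_S=x',\ a_S=a'}}E^{D_1(S,x')}_{x,a},\qquad
B^{y'}_{b'}=\sum_{\substack{y,b\\ y_S=y',\ b_S=b'}}G^{D_2(S,y')}_{y,b}.
\]
Thus, on question $x'$, the first player encodes the message $D_1(S,x')$ and aborts unless the resulting string has $x_S=x'$.

These operators satisfy the hypothesis of Lemma \ref{lem:abort}. We take $f=g=1$ there and bound $\alpha=\sum_{x'}\av{A^{x'}}$ in two ways. Each term is at most $1$, so $\alpha\le2^k$. Also, the questions $x'$ with $D_1(S,x')=m$ together contribute at most $\sum_{x,a}\av{E^m_{x,a}}=1$, so $\alpha\le N_1$. In the same way $\beta\le\min(2^k,N_2)$. Therefore
\begin{equation}\label{WS}
W_S:=\sum_{\substack{x',y',a',b'\\ a'\oplus b'=x'y'}}\av{A^{x'}_{a'}\otimes B^{y'}_{b'}}\le\gamma^k\min\bigl(2^k,\sqrt N\bigr).
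\end{equation}

For this fixed $S$, the number $W_S/N$ is the probability that every position of $S$ wins, $M_1=D_1(S,x_S)$ and $M_2=D_2(S,y_S)$. This event depends only on the messages and inputs. Given messages and inputs with $L=l$, the unerased set equals $S$ with probability $\epsilon^k(1-\epsilon)^{l-k}$ if every position of $S$ wins, and with probability $0$ otherwise. Summing over $S$ and using \eqref{WS},
\[
P(k,l)\le\binom nk\epsilon^k(1-\epsilon)^{l-k}\gamma^k\,\frac{\min(2^k,\sqrt N)}{N}.
\]
The right side decreases in $N$, and $\binom nk\le2^{nh(k/n)}$. Hence $P(k,l)\le2^{n\Phi(k/n,\,l/n)}$, where
\[
\Phi(s,t):=h(s)+s\log\epsilon+(t-s)\log(1-\epsilon)+s\log\gamma+\min(s,R/2)-R .
\]

\emph{Step 2: the exponent is negative when $s=\epsilon t$.} Put $F(t)=J(t)+\epsilon t\log\omega$. Since $\gamma=2\omega$, for every $\theta\in[1/2,1]$ we have
\begin{equation}\label{theta}
\Phi(\epsilon t,t)=F(t)+\min\Bigl(2\epsilon t-R,\ \frac{2\epsilon t-R}2\Bigr)\le F(t)+\theta(2\epsilon t-R).
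\end{equation}
The right side is concave in $t$. We choose $\theta$ so that its derivative vanishes at $t=\omega$:
\[
2\epsilon\theta=-F'(\omega)=-\epsilon\log(1-\epsilon\omega)-(1-\epsilon)\log(1-\epsilon).
\]
We must check that this $\theta$ is allowed. First, $2\epsilon\theta\le-\log(1-\epsilon)\le2\epsilon$, so $\theta\le1$. Second, by \eqref{series}, the identity $\sum_{j\ge3}\frac1{j(j-1)}=\frac12$, and $\omega>3/4$,
\[
2\epsilon\theta\ln2\ \ge\ \omega\epsilon^2+\epsilon-\frac{\epsilon^2}2-\frac{\epsilon^3}2\ \ge\ \epsilon .
\]
So $\theta\ge1/(2\ln2)>1/2$.

Since $\omega(1-\omega)=1/8$, inequality \eqref{Jbound} gives $F(\omega)\le\epsilon^2/(10\ln2)\le\theta\epsilon^2/5$. The right side of \eqref{theta} is largest at $t=\omega$. Thus, for all $t\in[0,1]$,
\[
\Phi(\epsilon t,t)\le\theta\bigl(\gamma\epsilon+\epsilon^2/5-R\bigr)=:-2c_0<0 .
\]

\emph{Step 3: summing over $k$ and $l$.} The function $\Phi$ is uniformly continuous on $[0,1]^2$. So there is $\eta>0$ such that $\Phi(s,t)\le-c_0$ whenever $|s-\epsilon t|\le\eta$. Given the inputs, $|S|$ is binomial with parameters $L$ and $\epsilon$. By Hoeffding's inequality, it differs from $\epsilon L$ by more than $\eta n$ with probability at most $2e^{-2\eta^2n}$. Therefore
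\[
\Ps\le2e^{-2\eta^2n}+(n+1)^2\,2^{-c_0n},
\]
where $\eta$ and $c_0$ depend only on $\epsilon$ and $R$.
\end{proof}

The aborts are what make the bound tight to first order. Parallel repetition alone gives only the term $2^k$ in \eqref{WS}. That forces $\theta=1$ and leads to the coefficient $\log(2+\sqrt2)\approx1.772$ in place of $\gamma$.

\subsection{Separations and noisy boxes on Channel II}

The classical upper bound $1.255\epsilon$ in \cite{QS} is the number $\frac34\ln\frac{16}3\cdot\epsilon$, so it is measured in nats. In bits it is about $1.811\epsilon$, which exceeds $\gamma\epsilon$. It therefore does not separate $\Ccl$ from $\Cq$.

No bound that merges the receivers can fall below $\gamma\epsilon$ either. Let $x,y$ be independent and uniform, let $b=0$, and let $a$ be $0$ when $x=0$ and uniform when $x=1$. The four unerased outputs then have probabilities $\epsilon/4,\epsilon/4,\epsilon/8,\epsilon/8$. By the left inequality in \eqref{Jbound}, these independent inputs give $I(X_1X_2;Y_1Y_2)\ge1.75\epsilon$. Lemma \ref{lem:abort} lets us use the fact that the receivers are separate.

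\begin{lemma}[Classical upper bound for Channel II]\label{lem:cl}
For $0<\epsilon\le1/2$, we have $\Ccl\le1.641\epsilon+0.29\epsilon^2$.
\end{lemma}

The proof is in Appendix \ref{app:cl}.

\begin{corollary}[Double separation]
For every $0<\epsilon\le1/5$, Channel II satisfies
\[
\Ccl<1.7\epsilon<\Cq<1.75\epsilon<\Csq=2\epsilon .
\]
\end{corollary}

\begin{proof}
Combine Lemmas \ref{lem:ach} and \ref{lem:cl} with Theorem \ref{thm:II}. We have $1.641+0.29/5=1.699$, $\gamma>1.7$ and $\gamma+1/25<1.75$.
\end{proof}

We can now answer the question of \cite{QS} about noisy boxes for this channel.

\begin{corollary}[Threshold for noisy PR-boxes]\label{cor:noisy}
Let $1/2\le w\le1$ and $0<\epsilon\le1/2$. If $w>\omega$ and $\epsilon<10(w-\omega)$, then one copy of $\mathrm{PR}_w$ per use of Channel II achieves a sum rate strictly above $\Cq$. If $w\le\omega$, then senders assisted by $\mathrm{PR}_w$ cannot exceed $\Cq$.
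\end{corollary}

\begin{proof}
In the first case $2w\epsilon>\gamma\epsilon+\epsilon^2/5$, so Lemma \ref{lem:ach} and Theorem \ref{thm:II} apply. In the second case each copy of the box can be simulated with entanglement, so every code assisted by it is a quantum code.
\end{proof}

Information causality \cite{IC} gives the same threshold in a different task, random access coding with boxes shared between a sender and a receiver.

\section{Channel III}\label{sec:III}

We now build a channel from an arbitrary Bell functional. Let $x,y,a,b$ range over finite sets $\cX,\cY,\mathcal A,\mathcal B$, with $\Lambda:=\log(|\cX||\cY|)>0$. Let $V(x,y,a,b)$ take values in $[-1,1]$. For a box $P$, let $V(P)$ be the expectation of $V$ under independent uniform questions. For each of our three classes $r$, let $v_r$ be the supremum of $V(P)$ over the corresponding boxes: local, quantum or non-signaling.

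For $0<\delta<1$, Channel III outputs $(x,y)$ with probability
\[
\frac{1+\delta V(x,y,a,b)}2,
\]
and outputs $(\bot,\bot)$ otherwise. When $\delta$ is small, the erasure pattern carries little information. A good code must then keep its questions almost uniform and almost hidden from the other sender, just as a referee would.

\begin{theorem}[Capacities of Channel III]\label{thm:III}
Senders assisted by a non-signaling box $P$ can achieve the sum rate $\frac\Lambda2(1+\delta V(P))$. For fixed $V$ and each of the three classes $r$,
\[
C_r=\frac\Lambda2\,(1+\delta v_r)+o(\delta)\qquad\text{as }\delta\to0 .
\]
\end{theorem}

\begin{proof}
The achievable rates follow from \eqref{tin}. For the converse, take codes of class $r$ achieving $R$. Since $v_r\ge-1$, we may assume $R\ge\frac\Lambda2(1-\delta)$. Write $V_i=V(x_i,y_i,a_i,b_i)$ and $\bar V=\frac1n\sum_i\E V_i$, and let $S$ be the unerased set. We bound $R$ in two ways.

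First, $I(M_1;Y_1^n)\le I(X_1^nX_2^n;S)+\E|S|\log|\cX|$, and
\[
I(X_1^nX_2^n;S)\le n\Bigl[1-h\Bigl(\frac{1+\delta}2\Bigr)\Bigr]\le n\delta^2 .
\]
The analogous bound holds for the second receiver, so \eqref{fano} gives
\begin{equation}\label{first}
R\le\frac\Lambda2(1+\delta\bar V)+2\delta^2+o_n(1).
\end{equation}

Second, generate the erasures from independent uniform variables $\tau_i\in[0,1]$, with $i\in S$ when $\tau_i\le(1+\delta V_i)/2$. The set $T=\{i:\tau_i\le1/2\}$ is independent of the messages and of the senders' systems. Each position lies in exactly one of $S,T$ with probability at most $\delta/2$. Fano's inequality, applied to each position, gives
\[
H(Y_1^n|T,x_T)\le n\bigl[h(\delta/2)+\tfrac\delta2\log|\cX|\bigr].
\]
Let $\mathsf B$ be Sender 2's unmeasured system in the quantum case, and $X_2^n$ in the other two cases. Define $\mathsf A$ in the same way for Sender 1. In each case $\mathsf B$ is independent of $M_1$. Since $x$ is classical and conditional entropy is subadditive,
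\[
I(M_1;x_T|T)\le I(M_1;x_T|\mathsf B,T)\le H(x_T|\mathsf B,T)\le\tfrac12\sum_iH(x_i|\mathsf B).
\]
Now $I(M_1;Y_1^n)\le I(M_1;x_T|T)+H(Y_1^n|T,x_T)$, and the same reasoning applies to the second receiver. With
\begin{equation}\label{Delta}
\Delta:=\Lambda-\frac1n\sum_i\bigl[H(x_i|\mathsf B)+H(y_i|\mathsf A)\bigr],
\end{equation}
inequality \eqref{fano} yields $R\le\frac12(\Lambda-\Delta)+2h(\delta/2)+\frac12\delta\Lambda+o_n(1)$. Our assumption on $R$ then gives $\Delta\le3\delta\Lambda+4h(\delta/2)$ for all large $n$.

In Appendix \ref{app:round} we show that
\begin{equation}\label{round}
\bar V\le v_r+\kappa(\Delta),
\end{equation}
where $\kappa$ is nondecreasing, depends only on $V$ and $r$, and tends to $0$ as $\Delta\to0$. Substituting \eqref{round} into \eqref{first} and letting $n\to\infty$ completes the proof.
\end{proof}

In particular, every Bell functional with three distinct values $v_r$ gives a double separation for small $\delta$. We can also say exactly which boxes are useful.

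\begin{corollary}[Boxes that increase a sum-capacity]\label{cor:all}
Let $P$ be a bipartite non-signaling box with finite alphabets. Senders assisted by $P$ exceed $\Cq$ on some two-sender, two-receiver channel if and only if $P$ lies outside the closure of the set of finite-dimensional quantum boxes. They exceed $\Ccl$ on some such channel if and only if $P$ is non-local.
\end{corollary}

\begin{proof}
The local set and the closure of the quantum set are closed and convex. If $P$ lies outside one of them, a separating hyperplane gives a functional $V$ with $V(P)>v_r$ for that class. Theorem \ref{thm:III} then gives the advantage for small $\delta$.

Conversely, a code assisted by a local box is classical. The success probability of a fixed assisted code is a polynomial in the entries of $P$. So if $P$ is a limit of quantum boxes, then quantum codes with the same length and message sets come arbitrarily close to that success probability.
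\end{proof}

\section{Discussion and conclusion}\label{sec:end}

For arbitrary block codes with assisted senders, we have shown the following.
\begin{itemize}
\item Channel I: $3/2\le\Ccl\le\Cq\le\log(2+\sqrt2)<\Csq=2$.
\item Channel II: $\Cq=(1+1/\sqrt2)\epsilon+O(\epsilon^2)$, and $\Ccl<\Cq<\Csq$ for $0<\epsilon\le1/5$.
\item Channel III: at $\delta=0$, the slopes of the three capacities are $\Lambda/2$ times the three values of the Bell functional.
\end{itemize}

Three questions remain open. We do not know whether the term $\epsilon^2/5$ in Theorem \ref{thm:II} can be removed for small $\epsilon$. The first-order classical capacity of Channel II is located only between $1.5\epsilon$ and $1.641\epsilon$. Finally, we do not know whether entanglement helps at all on Channel I, or whether the code of Lemma \ref{lem:code} is optimal.

\appendix

\section{Proof of the classical upper bound for Channel II}\label{app:cl}

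We prove Lemma \ref{lem:cl} in three steps. We first show that the code loses rate when the erasure pattern correlates the two inputs. We then bound this correlation from below. Finally we reduce to a single channel use.

Take deterministic encoders, so that $X_1^n$ and $X_2^n$ are independent. Let $t_i$ be the probability that position $i$ wins, and let $S$ be the unerased set. Put $K=H(x_S|S)+H(y_S|S)$. By \eqref{fano},
\[
nR-o(n)\le I(X_1^n;S)+I(X_2^n;S)+K .
\]
Independence gives
\[
I(X_1^n;S)+I(X_2^n;S)=I(X_1^nX_2^n;S)-I(X_1^n;X_2^n|S).
\]
Memorylessness gives $I(X_1^nX_2^n;S)\le\sum_iJ(t_i)$. Hence
\begin{equation}\label{cl1}
nR-o(n)\le\sum_iJ(t_i)+K-I(X_1^n;X_2^n|S).
\end{equation}

Next, condition on a value of $S$ of size $k$. Let $\pi$ be the conditional law of $(x_S,a_S,y_S,b_S)$; it is supported on winning strings. Apply Lemma \ref{lem:abort} with one-dimensional Hilbert spaces and
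\[
A^x_a=\pi(a|x),\quad B^y_b=\pi(b|y),\quad f(x)=\sqrt{\pi(x)},\quad g(y)=\sqrt{\pi(y)} .
\]
Here $\alpha=\beta=1$, so Jensen's inequality gives
\[
\frac{H_\pi(x)+H_\pi(y)}2-I_\pi(x,a;y,b)
=\E_\pi\log\frac{\pi(a|x)\pi(b|y)\sqrt{\pi(x)\pi(y)}}{\pi(x,a,y,b)}\le k\log\gamma .
\]
We average over $S$, using data processing and $\E|S|=\epsilon\sum_it_i$, to obtain
\begin{equation}\label{cl2}
I(X_1^n;X_2^n|S)\ge\frac K2-\epsilon\sum_it_i\log\gamma .
\end{equation}

It remains to bound $K$. Let $p_i$ and $q_i$ be the laws of $x_i$ and $y_i$. Let $w_i(x,y)$ be the probability that position $i$ wins given $x_i=x$ and $y_i=y$, taken to be $0$ if that event has probability zero. The inputs are independent, so the CHSH inequality gives $\sum_{x,y}w_i(x,y)\le3$, as observed in \cite{QS}. Also $t_i=\sum_{x,y}p_i(x)q_i(y)w_i(x,y)$. Bounding entropy by cross-entropy and then using Jensen's inequality,
\begin{align}
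K&\le\E\sum_{i\in S}\log\frac1{p_i(x_i)q_i(y_i)}
=\epsilon\sum_i\sum_{x,y}p_i(x)q_i(y)w_i(x,y)\log\frac1{p_i(x)q_i(y)}\nonumber\\
&\le\epsilon\sum_it_i\log\frac3{t_i}.\label{cl3}
\end{align}

Put $\mu=(3\gamma^2)^{1/3}<2.061$. Combining \eqref{cl1}, \eqref{cl2}, \eqref{cl3} and \eqref{Jbound},
\[
R\le\max_{0\le t\le1}\Bigl[J(t)+\epsilon t\log\gamma+\frac{\epsilon t}2\log\frac3t\Bigr]
\le\frac{3\epsilon}2\max_{t\ge0}\Bigl[t\log\frac\mu t\Bigr]+\frac{\epsilon^2}{5\ln2}.
\]
The last maximum is attained at $t=\mu/e$. Therefore
\[
R\le\frac{3\mu}{2e\ln2}\,\epsilon+\frac{\epsilon^2}{5\ln2}\le1.641\epsilon+0.29\epsilon^2 ,
\]
which proves Lemma \ref{lem:cl}.

\section{Remainder of the converse for Channel III}\label{app:round}

We prove \eqref{round}. Put $d_i=\log|\cX|-H(x_i|\mathsf B)$ and $d_i'=\log|\cY|-H(y_i|\mathsf A)$. These numbers are nonnegative, and by \eqref{Delta} the average of $d_i+d_i'$ is $\Delta$.

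\emph{Classical codes.} With deterministic encoders, $(x_i,a_i)$ is independent of $(y_i,b_i)$. Replace the laws of $x_i$ and $y_i$ by uniform ones, keeping the conditional laws of the answers (chosen arbitrarily for questions of probability zero). The result is a local box with uniform questions. By Pinsker's inequality, the joint law moves by at most $\sqrt{2d_i}+\sqrt{2d_i'}$ in $\ell_1$ norm. Averaging over $i$ and using concavity, we may take $\kappa(\Delta)=2\sqrt{2\Delta}$.

\emph{Super-quantum codes.} The law of $(x_i,a_i,y_i,b_i)$ at a uniformly random position $i$ satisfies
\[
H(x|y,b)\ge\log|\cX|-\Delta,\qquad H(y|x,a)\ge\log|\cY|-\Delta .
\]
Let $\mathcal K_\Delta$ be the compact set of all laws that satisfy these two inequalities. Under a law in $\mathcal K_0$, the question $x$ is uniform and independent of $(y,b)$, and $y$ is uniform and independent of $(x,a)$. So $\mathcal K_0$ consists exactly of the non-signaling boxes with independent uniform questions. The sets $\mathcal K_\Delta$ decrease to $\mathcal K_0$ as $\Delta\to0$. By compactness, $\kappa(\Delta):=\max_{\mathcal K_\Delta}\E V-v_r$ tends to $0$.

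\emph{Quantum codes.} Here we need a bound that does not depend on the dimension. We use Uhlmann's theorem in the manner of the parallel repetition proofs \cite{JPY,CS}. Together with the Powers--St\o rmer inequality $\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le\|\sigma-\sigma'\|_1$, it gives the following statement (see \cite{Watrous} for both results). Suppose that $\phi,\phi'$ purify positive semidefinite operators $\sigma,\sigma'$, and that the purifying space of $\phi$ is at least as large as that of $\phi'$. Then some isometry $U$ between the purifying spaces satisfies $\|\phi-U\phi'\|^2\le\|\sigma-\sigma'\|_1$.

Fix a position $i$. Average each sender's POVM over the message and discard the other positions. This gives POVMs $\{A_{x,a}\}$ and $\{B_{y,b}\}$. Since the messages are independent, position $i$ has law $\av{A_{x,a}\otimes B_{y,b}}$. Define
\[
\phi_x=\sum_a|a\rangle\otimes\bigl(\sqrt{A_{x,a}}\otimes I\bigr)\psi ,
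\]
and let $\sigma_x$ and $\rho$ be the reduced operators of $\phi_x$ and $\psi$ on $\mathsf B$. The number $d_i$ is the relative entropy between $\bigoplus_x\sigma_x$ and $\bigoplus_x\rho/|\cX|$. The quantum Pinsker inequality therefore gives
\[
\sum_x\bigl\|\sigma_x-\rho/|\cX|\bigr\|_1\le\sqrt{2d_i}.
\]
Hence there are isometries $U_x$ on Sender 1's side such that the unit vectors
\[
\sum_x|x\rangle\otimes\phi_x\qquad\text{and}\qquad|\cX|^{-1/2}\sum_x|x\rangle\otimes(U_x\otimes I)\psi
\]
are within distance $(2d_i)^{1/4}$.

For each $x$, the operators $\tilde A^x_a=U_x^\dagger(|a\rangle\langle a|\otimes I)U_x$ form a POVM. Measuring $x$ and $a$ on the two vectors above implements $A_{x,a}$ and $\tilde A^x_a/|\cX|$ respectively. So replacing $A_{x,a}$ by $\tilde A^x_a/|\cX|$ changes the joint law by at most $2(2d_i)^{1/4}$ in $\ell_1$ norm, whatever measurement is made on $\mathsf B$.

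In the same way, we can then replace $B_{y,b}$ by $\tilde B^y_b/|\cY|$ at a cost of at most $2(2d_i')^{1/4}$. The result is a quantum box with independent uniform questions. Thus
\[
\E V_i\le v_r+2(2d_i)^{1/4}+2(2d_i')^{1/4}.
\]
Averaging over $i$ and using concavity proves \eqref{round} with $\kappa(\Delta)=4(2\Delta)^{1/4}$.

\end{document}
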